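# Circulation and convergence of the inertial proximal point method for difference of maximal monotone vector fields in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the inertial proximal point method of Andrade, Lopes and Souza for $0\in A(x)-B(x)$, where $A,B$ are everywhere defined maximal monotone vector fields on a finite dimensional Hadamard manifold. Their convergence theorems make assumptions on the steps of the generated sequence. We replace these by a condition on the data: $A-B$ has zero circulation. Under this condition, for bounded non-summable proximal parameters and inertia below an explicit threshold, every cluster point is a solution. If the fields are also definable in an o-minimal structure near a cluster point, the whole sequence converges with finite length. Both fields may be multivalued, and neither has to be a subdifferential. Conversely, if the circulation is not zero, adding gradients of suitable smooth convex functions to $A$ and $B$ gives a solvable problem on which the method, from an open set of starting points, stays bounded and away from all solutions. Finally, for arbitrary $A,B$, vanishing non-summable proximal parameters and bounded inertia, every bounded sequence has a cluster point whose residual is at most the maximal circulation per unit length. This bound is sharp over the same perturbations.

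**Keywords** Variational inclusion · Proximal point method · Monotone vector fields · Circulation · O-minimal structures · Hadamard manifolds

**Mathematics Subject Classification** 47H05 · 65K05 · 90C26 · 90C48

## 1 Introduction

The proximal point method of Martinet [1] and Rockafellar [2] solves the inclusion $0\in T(x)$ when $T$ is maximal monotone. It was carried to Hadamard manifolds by Ferreira and Oliveira [3] and by Li et al. [4]. Much less is known about the problem

$$0\in A(x)-B(x), \tag{1}$$

where $A$ and $B$ are maximal monotone but their difference need not be monotone. For proximal schemes for (1) in linear spaces, see [5, 6]. Non-monotone inclusions in such spaces have also been solved under weak Minty conditions [7] or monotonicity of pairs [8]. We use neither hypothesis.

The best understood instance of (1) is the DC (difference of convex) case $A=\partial g$, $B=\partial h$. In Hadamard manifolds, criticality of cluster points was proved by Souza and Oliveira [9] for the proximal method and in [10, 11] for DC algorithms. Amaral et al. [12, Theorem 5.2] obtain full convergence under the Kurdyka–Łojasiewicz property when $h$ has a Lipschitz gradient, and they allow a non-convex first component. In Euclidean space, two non-smooth components can be handled through the conjugate function of $h$ [13, 14], and inertial variants are studied in [15, 16]. These analyses use the functions $g$ and $h$, which general monotone fields do not provide.

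Andrade, Lopes and Souza [17] introduced an inertial proximal point method for (1) with general fields. Their Theorem 1 states that the cluster points of a bounded sequence $\{x^k\}$ are solutions, subject to an inequality [17, (21)] involving $\limsup d(x^{k+1},x^k)$. As written, that inequality cannot hold, since the proof of [17, Proposition 6] derives its negation. What the argument needs is $d(x^{k+1},x^k)\to0$. Their full convergence result [17, Theorem 3] assumes that $B$ is Lipschitz, that the proximal parameters $\mu_k$ are summable, and that $d(x^{k+1},x^k)/\mu_k\to0$. Thus both results presuppose that the method slows down.

The purpose of this paper is to identify the property of the data which makes this happen. It is the vanishing of the circulation of $A-B$ along closed geodesic polygons, in which case we call the pair *conservative*. For everywhere defined fields, we prove the following.

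- For a conservative pair and parameters satisfying condition (P) of Sect. 4, every cluster point solves (1) (Theorem 1). If the pair is also tame (o-minimally definable) at a cluster point, the sequence converges and has finite length (Theorem 3). No Lipschitz continuity, strong monotonicity or cyclic monotonicity is required.
- Conservative pairs are exactly those for which bounded sequences cluster only at solutions, whatever gradients of smooth convex functions are added to $A$ and $B$ (Theorem 5 and Corollary 2).
- For any pair, with $\mu_k\to0$, $\sum\mu_k=\infty$ and bounded inertia, a bounded sequence has a cluster point with residual at most the maximal circulation per unit length. No smaller constant works for all these perturbations (Theorem 4 and Corollary 3).

The necessity statement concerns the family of perturbations. The method may still converge for an individual non-conservative pair, as it does in the classical case $B=0$ without inertia.

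Several ingredients have precedents. Requiring symmetry only of the difference of two operators is the idea behind the Householder–John theorem on matrix splittings; see [18]. Set-valued fields without circulation were studied by Bolte and Pauwels [19]. Our inertial energy and threshold are modelled on [15, 16]. Lemma 4 starts from Kurdyka's curve selection argument [20], and the passage to finite length follows [21]. Its new feature is an inequality for monotone fields evaluated at different points, proved without potentials for the individual fields. Residual bounds for perturbed gradient methods appear in [22], and loops with non-zero circulation serve as obstructions in online learning in [23].

Sect. 2 fixes notation and defines the circulation. Sect. 3 recalls the method and proves the basic estimates. Sects. 4 and 5 treat the conservative and the general case. Sect. 6 contains examples, and Sect. 7 concludes.

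## 2 Notation and basic concepts

Let $M$ be an $n$-dimensional Hadamard manifold with distance $d$; see [24]. We write $P_{q,p}$ for parallel transport along the geodesic from $p$ to $q$. The function $\theta_y(x)=\frac12d^2(x,y)$ is smooth in $(x,y)$, with $\operatorname{grad}\theta_y(x)=-\exp_x^{-1}y$ and $\operatorname{Hess}\theta_y\ge \mathrm{Id}$.

**Lemma 1** *For each compact $K\subset M$ there is $C_K>0$ such that $\|\operatorname{Hess}\theta_y(x)\|\le1+C_K\,d(x,y)$ for all $x\in K$ and $y\in M$.*

*Proof* The Hessian is smooth in $(x,y)$ and equals $\mathrm{Id}$ when $y=x$. This gives the bound, with some constant $C$, for $d(x,y)\le1$.

Let $r=d(x,y)>1$, and let $y'$ be the point at distance $1$ from $x$ on the segment from $x$ to $y$. Put $d_y=d(\cdot,y)$. Then $d_y\le d_{y'}+r-1$, with equality at $x$. Hence, at $x$,

$$\operatorname{Hess}d_y\le\operatorname{Hess}d_{y'}\le\operatorname{Hess}\theta_{y'}\le(1+C)\,\mathrm{Id}.$$

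The claim follows from $\operatorname{Hess}\theta_y=\mathrm{d}d_y\otimes \mathrm{d}d_y+d_y\operatorname{Hess}d_y$. □

Throughout, a multivalued vector field $A$ has non-empty values $A(x)\subset T_xM$ at every $x\in M$. It is *monotone with modulus* $\rho_A\ge0$ if

$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le-\rho_A\,d^2(x,y),\qquad u\in A(x),\ v\in A(y). \tag{2}$$

The value $\rho_A=0$ is allowed. A monotone field is *maximal* if it has no proper monotone extension.

**Proposition 1** *A monotone field $A$ is maximal if and only if it is upper semicontinuous with closed convex values. In that case $A$ is bounded on compact sets and has closed graph in $TM$. Moreover, for each $y\in M$ and $\mu>0$ there is exactly one $x$ with $\exp_x^{-1}y\in\mu A(x)$.*

*Proof* See [4, Lemma 3.6, Theorems 3.7 and 4.3, Remark 4.4]. Closedness of the graph follows from maximality by taking limits in (2). □

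In particular, sums of such fields are maximal monotone. From now on, $A$ and $B$ are maximal monotone with moduli $\rho_A,\rho_B\ge0$, and $\rho=\rho_A+\rho_B$.

Let $x:[0,s]\to M$ be the unit speed geodesic from $p$ to $q$, and choose $a(t)\in A(x(t))$. By (2), the function $\alpha(t)=\langle a(t),\dot x(t)\rangle$ satisfies

$$\alpha(t')-\alpha(t)\ge\rho_A(t'-t),\qquad t<t'. \tag{3}$$

This inequality also holds between different selections, so all selections give the same value at each interior continuity point of $\alpha$. Therefore $I_A(p,q)=\int_0^s\alpha(t)\,dt$ is well defined. It is antisymmetric in $(p,q)$ and additive under subdivision of the segment, and

$$\langle u,\exp_p^{-1}q\rangle\le I_A(p,q)\le-\langle v,\exp_q^{-1}p\rangle,\qquad u\in A(p),\ v\in A(q). \tag{4}$$

Put $W=I_A-I_B$.

**Definition 1** The *maximal circulation per unit length* of $A-B$ in a non-empty open convex set $\Omega\subset M$ is

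$$\kappa(\Omega)=\sup\frac{\sum_{i=0}^{j-1}W(p_i,p_{i+1})}{\sum_{i=0}^{j-1}d(p_i,p_{i+1})}\in[0,+\infty],$$

where the supremum is over all closed polygons $p_0,\dots,p_j=p_0$ in $\Omega$ of positive length. The pair $(A,B)$ is *conservative* if $\kappa(M)=0$.

For a conservative pair, reversing the orientation shows that every numerator above is zero. Fix $o\in M$. Then the *potential* $f=W(o,\cdot)$ is locally Lipschitz and satisfies

$$W(p,q)=f(q)-f(p),\qquad p,q\in M. \tag{5}$$

If $g:M\to\mathbb R$ is convex, then $I_{\partial g}(p,q)=g(q)-g(p)$. Hence adding subdifferentials to $A$ and $B$ does not change $\kappa(\Omega)$. In particular, $(\partial g+T,\partial h+T)$ is conservative for all convex $g,h:M\to\mathbb R$ and every maximal monotone $T$.

## 3 The inertial proximal point method

Let $S=\{x\in M:A(x)\cap B(x)\ne\emptyset\}$ be the set of *critical points* of $A-B$. The *residual* at $x$ is $\operatorname{dist}(0,A(x)-B(x))$, which vanishes exactly on $S$. We use the method of [17], except that we allow inertia of either sign and omit the stopping test.

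**Inertial proximal point method (IPPM)**

**Step 1:** Choose $x^0\in M$ and sequences $\mu_k>0$, $\gamma_k\in\mathbb R$. Put $x^{-1}=x^0$ and $k=0$.

**Step 2:** Put $d^k=\gamma_k\exp_{x^k}^{-1}x^{k-1}$, pick any $w^k\in B(x^k)$, and put $y^k=\exp_{x^k}\mu_k(w^k+d^k)$.

**Step 3:** Let $x^{k+1}$ be the point such that

$$u^{k+1}:=\frac1{\mu_k}\exp_{x^{k+1}}^{-1}y^k\in A(x^{k+1}).$$

Increase $k$ by one and go to Step 2.

The method is well defined by Proposition 1. Boundedness alone does not make it succeed.

**Example 1** On $M=\mathbb C$, take the strongly monotone operators $A(x)=(2+4i)x$ and $B(x)=4x$, so that $S=\{0\}$. With $\mu_k=1$ and $\gamma_k=0$ we get $x^{k+1}=5x^k/(3+4i)$. Thus $|x^k|=|x^0|$ for all $k$.

We use the notation

$$s_k=d(x^k,x^{k+1}),\qquad r_k=\|P_{x^k,x^{k+1}}u^{k+1}-w^k\|,$$

so that $s_{-1}=0$. If $s_k>0$, let $x(t)$, $0\le t\le s_k$, be the unit speed geodesic from $x^k$ to $x^{k+1}$. Choose selections $a(t)\in A(x(t))$ and $b(t)\in B(x(t))$ with $a(s_k)=u^{k+1}$ and $b(0)=w^k$. Put $\alpha=\langle a,\dot x\rangle$, $\beta=\langle b,\dot x\rangle$ and

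$$G_k=\int_0^{s_k}\big([\alpha(s_k)-\alpha(t)]+[\beta(t)-\beta(0)]\big)\,dt.$$

If $s_k=0$, put $G_k=0$. By (3), both brackets are non-negative and $G_k\ge\frac\rho2s_k^2$.

**Proposition 2** *For every $k\ge0$,*

$$W(x^k,x^{k+1})+G_k+\frac{s_k^2}{\mu_k}\le|\gamma_k|\,s_ks_{k-1}. \tag{6}$$

*If $x^k$ and $x^{k+1}$ belong to a compact convex set $K$, then*

$$r_k\le\Big(\frac{1+C_Ks_k}{\mu_k}+C_K\|w^k+d^k\|\Big)s_k+|\gamma_k|\,s_{k-1}. \tag{7}$$

*Proof* Steps 2 and 3 say that

$$\mu_k(w^k+d^k)=-\operatorname{grad}\theta_{y^k}(x^k),\qquad \mu_ku^{k+1}=-\operatorname{grad}\theta_{y^k}(x^{k+1}).$$

Inequality (6) is trivial if $s_k=0$. If $s_k>0$, then $\operatorname{Hess}\theta_{y^k}\ge\mathrm{Id}$ gives

$$\alpha(s_k)-\beta(0)\le-\frac{s_k}{\mu_k}+|\gamma_k|\,s_{k-1}. \tag{8}$$

Since $W(x^k,x^{k+1})=s_k(\alpha(s_k)-\beta(0))-G_k$, we obtain (6).

Every point of the segment from $x^k$ to $x^{k+1}$ is within distance $s_k+\mu_k\|w^k+d^k\|$ of $y^k$. Integrating the bound of Lemma 1 along this segment gives (7). □

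**Corollary 1** *Let $\{\mu_k\}$ and $\{\gamma_k\}$ be bounded. If $x^k\to\bar x$, $s_{k-1}\to0$ and $s_k/\mu_k\to0$ along a subsequence, then $\bar x\in S$.*

*Proof* Along the subsequence, $x^{k+1}\to\bar x$ and $\{w^k\}$ is bounded, so $r_k\to0$ by (7). Since the graphs are closed, any cluster point of these $w^k$ lies in $A(\bar x)\cap B(\bar x)$. □

**Remark 1** Corollary 1 gives the conclusion of [17, Theorem 1] whenever $s_k\to0$. It also gives [17, Theorem 3] without the Lipschitz assumption, because $\sum\mu_k<\infty$ and $s_k/\mu_k\to0$ imply $\sum s_k<\infty$.

## 4 Convergence analysis: conservative case

In this section $(A,B)$ is conservative with potential $f$, and $\{x^k\}$ is generated by IPPM with

$$0<\mu_k\le\bar\mu,\qquad\sum_{k=0}^\infty\mu_k=\infty,\qquad|\gamma_k|\le\bar\gamma<\frac1{\bar\mu}+\frac\rho2. \tag{P}$$

This includes all parameters allowed in [17, Theorem 1]. Put $\delta=1/\bar\mu+\rho/2-\bar\gamma>0$ and

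$$E_k=f(x^k)+\Big(\frac{\bar\gamma}2+\frac\delta4\Big)s_{k-1}^2,\qquad D_k=E_k-E_{k+1}.$$

**Proposition 3** *There is $\varepsilon>0$ such that, for all $k\ge0$,*

$$D_k\ge\varepsilon\Big(G_k+\frac{s_k^2}{\mu_k}+s_k^2+s_{k-1}^2\Big). \tag{9}$$

*If $\{x^k\}$ has a cluster point $\bar x$, then $\sum D_k<\infty$, $s_k\to0$, and $E_k$ decreases to $f(\bar x)$.*

*Proof* Let $Q_k=G_k+s_k^2/\mu_k$, so that $Q_k\ge(\bar\gamma+\delta)s_k^2$. By (5), (6) and $2s_ks_{k-1}\le s_k^2+s_{k-1}^2$,

$$D_k\ge Q_k-\Big(\bar\gamma+\frac\delta4\Big)s_k^2+\frac\delta4s_{k-1}^2\ge\frac{3\delta}{4(\bar\gamma+\delta)}\,Q_k+\frac\delta4s_{k-1}^2.$$

This proves (9). If $\bar x$ is a cluster point, the non-increasing sequence $E_k\ge f(x^k)$ is bounded below, by continuity of $f$. Hence $\sum D_k<\infty$ and $s_k\to0$. Passing to a subsequence that converges to $\bar x$ identifies the limit of $E_k$. □

### 4.1 Partial convergence analysis

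**Lemma 2** *Let $\bar x$ be a cluster point of $\{x^k\}$ and let $\varrho>0$. If the sum of $s_k$ over the indices with $d(x^k,\bar x)<\varrho$ is finite, then $\sum_k s_k<\infty$ and $x^k\to\bar x$.*

*Proof* Choose $j$ such that $d(x^j,\bar x)<\varrho/2$ and the part of the given sum with $k\ge j$ is less than $\varrho/2$. By induction, $d(x^k,\bar x)<\varrho$ for all $k\ge j$. So the sequence has finite length, and its limit is $\bar x$. □

**Theorem 1** *If $(A,B)$ is conservative and (P) holds, then every cluster point of $\{x^k\}$ belongs to $S$.*

*Proof* Suppose that $\bar x\notin S$ is a cluster point. Since $s_k\to0$, Corollary 1 yields $c,\varrho>0$ such that $s_k\ge c\mu_k$ for all large $k$ with $d(x^k,\bar x)<\varrho$. For these indices,

$$cs_k\le \frac{s_k^2}{\mu_k}\le \frac{D_k}{\varepsilon}.$$

By Lemma 2, $\sum s_k<\infty$ and $x^k\to\bar x$. But then $c\mu_k\le s_k$ for all large $k$, which contradicts $\sum\mu_k=\infty$. □

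### 4.2 Sufficient conditions for boundedness

**Theorem 2** *If $(A,B)$ is conservative and (P) holds, then $f(x^k)\le f(x^0)$ for all $k$. Hence $\{x^k\}$ is bounded whenever $\{f\le f(x^0)\}$ is bounded. This is so if there are $c,R>0$ such that*

$$\langle a-b,\operatorname{grad}\theta_o(x)\rangle\ge c\,d(x,o)\quad\text{whenever } d(x,o)\ge R,\ a\in A(x),\ b\in B(x).$$

*Proof* We have $f(x^k)\le E_k\le E_0=f(x^0)$. Under the last condition, integration along the geodesic from $o$ to $x$ gives $f(x)\ge\min_{d(\cdot,o)\le R}f+c\,(d(x,o)-R)$ for $d(x,o)\ge R$. □

### 4.3 Sufficient condition for full convergence

In a smooth chart, we represent a value $v$ of $A$ or $B$ by its covector $v^\flat\in\mathbb R^n$, defined by $\langle v,\xi\rangle=v^\flat\cdot\xi$ for tangent vectors $\xi$ written in coordinates. The symbols $\cdot$ and $|\cdot|$ are Euclidean.

**Definition 2** The pair $(A,B)$ is *tame at* $\bar x$ if there are a smooth chart and an open coordinate ball $U$ centred at $\bar x$ such that the sets

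$$\{(x,v^\flat):x\in U,\ v\in A(x)\}\quad\text{and}\quad\{(x,v^\flat):x\in U,\ v\in B(x)\}$$

are definable in a common o-minimal expansion of the real field.

This covers semialgebraic operators on $\mathbb R^n$. It also covers fields with subanalytic graphs on analytic Hadamard manifolds, such as hyperbolic space and the positive definite matrices.

We use three standard facts; see [25].

- A definable function on $(0,\eta)$ is $C^2$ and monotone near $0$.
- A definable family of non-empty sets has a definable selection.
- The domain of a definable map splits into finitely many cells on which the map is $C^1$.

We also use Speissegger's theorem [26]. Every o-minimal expansion of the real field has an o-minimal expansion, its Pfaffian closure, with the following property: a $C^1$ function on a connected definable open set is definable if its partial derivatives are definable and $C^1$.

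Assume that $(A,B)$ is tame at $\bar x$. Shrink $U$ so that its closure lies in the chart, and drop the symbol $\flat$.

**Lemma 3** *The following assertions hold.*

*(i) There is $L\ge1$ such that, for $x,x'\in U$, $v\in A(x)$ and $v'\in A(x')$,*

$$|x-x'|\le L\,d(x,x'),\qquad|v|\le L,\qquad(v-v')\cdot(x-x')\ge-L|x-x'|^2, \tag{10}$$

*and likewise for $B$.*

*(ii) If $m(t)$ is a $C^1$ curve in $U$ and $a(t)\in A(m(t))$, $b(t)\in B(m(t))$ are continuous, then $(f\circ m)'=(a-b)\cdot\dot m$.*

*(iii) The restriction $f|_U$ is definable in the Pfaffian closure.*

*Proof* (i) This follows from (2), local boundedness, and the expansion $\exp_x^{-1}x'=x'-x+O(|x'-x|^2)$, which is uniform on $U$.

(ii) Apply (4) to $A$ and to $B$ with $p=m(t)$ and $q=m(t')$. Divide by $t'-t$, let $t'\to t$, and use (5).

(iii) Take definable selections $a,b$ of $A,B$ on $U$, and split $U$ into cells on which they are $C^1$. By (ii), on each open cell the partial derivatives of $f$ are the components of $a-b$. So $f$ is definable there by Speissegger's theorem. The finitely many open cells have dense union and $f$ is continuous. Hence the graph of $f|_U$ is the closure in $U\times\mathbb R$ of a definable set. □

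From now on, definability refers to the Pfaffian closure. IPPM controls the difference between a value of $A$ at $x^{k+1}$ and a value of $B$ at $x^k$. Since the fields may jump, this does not bound the residual at either point. The next lemma therefore replaces the usual Kurdyka–Łojasiewicz inequality.

Let $Z$ be the bounded definable set of tuples $\zeta=(s,m,p,q,e,e',a,b,u,w)$ such that $0<s\le1$, $m,p,q\in U$, $|e|,|e'|\le L$, and

$$p=m+se,\quad q=m+se',\quad a\in A(m),\quad b\in B(m),\quad u\in A(q),\quad w\in B(p).$$

Define

$$\sigma(\zeta)=s+|u-w|+|(b-w)\cdot e|+|(a-u)\cdot e'|.$$

**Lemma 4** *There are $\eta>0$ and a non-increasing integrable function $\omega:(0,\eta)\to(0,\infty)$ such that*

$$\omega\big(f(m)-f(\bar x)\big)\,\sigma(\zeta)\ge1$$

*for all $\zeta\in Z$ with $0<f(m)-f(\bar x)<\eta$.*

*Proof* With the convention $\inf\emptyset=+\infty$, the function

$$\nu(\tau)=\min\big\{1,\ \inf\{\sigma(\zeta):\zeta\in Z,\ f(m)=f(\bar x)+\tau\}\big\}$$

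is definable, hence monotone for small $\tau>0$. If $\nu(0+)>0$, a constant $\omega$ works. So assume $\nu(0+)=0$, in which case $\nu$ is non-decreasing near $0$. For small $\tau$, select $\zeta(\tau)\in Z$ definably with

$$f(m(\tau))=f(\bar x)+\tau,\qquad\sigma(\zeta(\tau))<\nu(\tau)+\tau.$$

It suffices to prove that, for some $\eta>0$,

$$\int_0^\eta\frac{d\tau}{\sigma(\zeta(\tau))}<\infty. \tag{11}$$

Indeed, (11) makes $1/(\nu(\tau)+\tau)$ integrable. By o-minimality, either $\nu(\tau)\le\tau$ for all small $\tau$, or $\nu(\tau)>\tau$ for all small $\tau$. Integrability excludes the first case. In the second, $\omega=1/\nu\le2/(\nu+\tau)$ has the required properties.

To prove (11), we first change the parameter. Near $0$, each scalar coordinate $\zeta_i$ is continuous, monotone and bounded. Take

$$t=\tau+\sum_i|\zeta_i(\tau)-\zeta_i(0+)|$$

as a new definable parameter. Then $\zeta$ is $1$-Lipschitz in $t$. Since $\sigma\to0$ as $t\to0$, we have $s(0+)=0$, and so $0<s(t)\le t$.

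Choose $t_0>0$ such that, on $(0,2t_0)$, the curve $\zeta$ is $C^2$ and the coordinates of $\dot p$ and $\dot q$ are monotone. These coordinates are bounded, so $\Phi=|\ddot p|+|\ddot q|$ is integrable on $(0,2t_0)$. For $0<t<t_0$, put

$$J(t)=\int_{t-s(t)/2}^{t+s(t)/2}\Phi(r)\,dr.$$

In the rest of the proof, $C$ denotes constants that depend only on $L$.

Fix $t\in(0,t_0)$ and $h=\pm s(t)/2$. A subscript $h$ denotes evaluation at $t+h$, and all other quantities are evaluated at $t$. We have

$$m-p_h=-se-(p_h-p),\qquad|m-p_h|\le Cs,\qquad|w_h-w|\le s.$$

Applying (10) to $b\in B(m)$ and $w_h\in B(p_h)$, we get $(b-w)\cdot(m-p_h)\ge-Cs^2$. Therefore

$$(b-w)\cdot(p_h-p)\le s\,|(b-w)\cdot e|+Cs^2\le Cs\sigma.$$

Moreover, $|p_h-p-h\dot p|\le|h|J$. Using both signs of $h$, we conclude that

$$|(b-w)\cdot\dot p|\le C(\sigma+J).$$

Now $\dot m=\dot p-\dot se-s\dot e$ with $|\dot s|,|\dot e|\le1$, so also $|(b-w)\cdot\dot m|\le C(\sigma+J)$. The same argument for $a,u,q,e'$ gives $|(a-u)\cdot\dot m|\le C(\sigma+J)$. By Lemma 3(ii),

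$$\dot\tau=(a-u)\cdot\dot m+(u-w)\cdot\dot m-(b-w)\cdot\dot m\le C(\sigma+J).$$

Since $\sigma\ge s$, it follows that $\dot\tau/\sigma\le C(1+J/s)$.

It remains to integrate $J/s$. If $|r-t|\le s(t)/2$, then $s(t)/2\le s(r)\le3s(t)/2$, because $s$ is $1$-Lipschitz. Hence $|r-t|\le s(r)$ and $1/s(t)\le3/(2s(r))$. Tonelli's theorem gives

$$\int_0^{t_0}\frac{J(t)}{s(t)}\,dt\le3\int_0^{2t_0}\Phi(r)\,dr<\infty,$$

and (11) follows. □

**Theorem 3** *Let $(A,B)$ be conservative and let (P) hold. If $\{x^k\}$ has a cluster point $\bar x$ at which $(A,B)$ is tame, then $\sum_k d(x^k,x^{k+1})<\infty$ and $\{x^k\}$ converges to $\bar x\in S$.*

*Proof* Choose $\varrho\in(0,1]$ such that the closed geodesic ball of radius $2\varrho$ about $\bar x$ lies in $U$. Put $\Delta_k=E_k-f(\bar x)$. By Proposition 3, for all large $k$ we have $s_{k-1},s_k\le\varrho$ and $0\le\Delta_k<\eta/2$. Consider such an index with $d(x^k,\bar x)<\varrho$ and $s_k>0$. Then $\Delta_k\ge D_k>0$. The constants below do not depend on $k$.

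With the geodesic and the selections that define $G_k$, let $\zeta\in Z$ be given by

$$s=s_k,\quad p=x^k,\quad q=x^{k+1},\quad m=x(s/2),\quad e=\frac{p-m}s,\quad e'=\frac{q-m}s,$$

and $a=a(s/2)$, $b=b(s/2)$, $u=u^{k+1}$, $w=w^k$. In the chart, parallel transport along the segment differs from the identity by $O(s)$. Thus (7) gives

$$r_k+|u-w|\le C\Big(\frac{s_k}{\mu_k}+s_k+s_{k-1}\Big).$$

The coordinate acceleration of the geodesic is bounded, so $e=-\frac12\dot x(t)+O(s)$ and $e'=\frac12\dot x(t)+O(s)$ uniformly for $t\in[0,s]$. Since $\alpha$ and $\beta$ are non-decreasing,

$$|(b-w)\cdot e|+|(a-u)\cdot e'|\le\frac{\beta(s/2)-\beta(0)}2+\frac{\alpha(s)-\alpha(s/2)}2+Cs\le\frac{G_k}s+Cs.$$

Also,

$$|f(m)-f(x^k)|=\Big|\int_0^{s/2}(\alpha-\beta)\,dt\Big|\le G_k+\frac s2\,|\alpha(s)-\beta(0)|\le G_k+\frac{s\,r_k}2.$$

Combining these estimates with (9), we find $C_0>0$ such that

$$s_k\,\sigma(\zeta)\le C_0D_k,\qquad|f(m)-E_k|\le C_0D_k. \tag{12}$$

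If $C_0D_k\le\Delta_k/2$, then $f(m)-f(\bar x)\in[\Delta_k/2,3\Delta_k/2]\subset(0,\eta)$. Lemma 4 and (12) then give $s_k\le C_0D_k\,\omega(\Delta_k/2)$. If $C_0D_k>\Delta_k/2$, then (9) gives $s_k\le(D_k/\varepsilon)^{1/2}\le CD_k\Delta_k^{-1/2}$.

The function $\tilde\omega(\tau)=\omega(\tau/2)+\tau^{-1/2}$ is non-increasing and integrable on $(0,\eta)$. In both cases,

$$s_k\le C(\Delta_k-\Delta_{k+1})\,\tilde\omega(\Delta_k)\le C\int_{\Delta_{k+1}}^{\Delta_k}\tilde\omega(\tau)\,d\tau.$$

The right-hand side is summable. Lemma 2 yields finite length and convergence to $\bar x$, and $\bar x\in S$ by Theorem 1. □

## 5 Convergence analysis: general case

We no longer assume that the pair is conservative or tame.

**Theorem 4** *Suppose that $\mu_k\le\bar\mu$, $\sum\mu_k=\infty$ and $|\gamma_k|\le\bar\gamma$. If $\{x^k\}$ lies in a compact subset of an open convex set $\Omega$, then*

$$\liminf_{k\to\infty}\Big(\frac1{\mu_k}+\frac\rho2-\bar\gamma\Big)d(x^k,x^{k+1})\le\kappa(\Omega).$$

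*If also $\mu_k\to0$, then some cluster point $\bar x$ satisfies $\operatorname{dist}(0,A(\bar x)-B(\bar x))\le\kappa(\Omega)$.*

*Proof* We may assume that $\kappa=\kappa(\Omega)$ is finite. Put $\lambda_k=1/\mu_k+\rho/2-\bar\gamma$. Sum (6), and apply Definition 1 to the polygon $x^j,x^{j-1},\dots,x^0,x^j$. This gives

$$\sum_{k<j}\lambda_ks_k^2\le-\sum_{k<j}W(x^k,x^{k+1})\le\kappa\sum_{k<j}s_k+\kappa\,d(x^0,x^j)-W(x^0,x^j).$$

The last two terms are bounded in $j$. If $\lambda_ks_k\ge\kappa+c$ for some $c>0$ and all large $k$, it follows that $\sum s_k<\infty$. But then also $s_k\ge c\mu_k/(1+\bar\mu\rho/2)$ for large $k$, a contradiction.

If $\mu_k\to0$, then $s_k\le\mu_k(\|w^k+d^k\|+\|u^{k+1}\|)\to0$. Hence $\liminf s_k/\mu_k\le\kappa$, and (7) gives $\liminf r_k\le\kappa$. We conclude by passing to a convergent subsequence and using closedness of the graphs. □

Next we show that every loop of positive circulation can be turned into a trap for the method. For smooth convex $\varphi,\psi:M\to\mathbb R$, we call $(A+\operatorname{grad}\varphi,\,B+\operatorname{grad}\psi)$ a *convex perturbation* of $(A,B)$. It is a pair of maximal monotone fields with the same $\kappa(\Omega)$.

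**Theorem 5** *Let $\Omega$ be open and convex, and let $0<c<\kappa(\Omega)$. There are a compact set $T\subset\Omega$, a non-empty open set $V\subset T$ and $\chi\in C_c^\infty(M)$ such that, for all sufficiently large $\Lambda$, the fields*

$$\tilde A=A+\operatorname{grad}(\Lambda\theta_o+\chi),\qquad\tilde B=B+\Lambda\operatorname{grad}\theta_o$$

*form a convex perturbation of $(A,B)$, have moduli $3\Lambda/4$ and $\Lambda$, and satisfy:*

*(i) $\tilde A-\tilde B$ has a critical point;*

*(ii) $\operatorname{dist}(0,\tilde A(x)-\tilde B(x))\ge c$ for all $x\in T$;*

*(iii) every IPPM sequence for $(\tilde A,\tilde B)$ with $x^0\in V$, arbitrary $\mu_k>0$ and $|\gamma_k|\le\Lambda/2$ remains in $T$.*

*Proof* Put $F=A-B$. This field is locally bounded and has closed graph.

*Construction of the tube.* Take a closed polygon in $\Omega$ whose circulation exceeds $c$ times its length. Two geodesic segments meet in a point, a segment, or not at all. After subdivision, the polygon is therefore a closed walk in a finite graph whose edges meet only at endpoints. Such a walk splits into simple cycles and edges traversed forth and back, and the latter have zero circulation. Hence some simple cycle has circulation greater than $c$ times its length. In particular, $n\ge2$.

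Round the corners of this cycle by sufficiently short arcs. Since $F$ is locally bounded, we obtain a smooth embedded unit speed curve $\Gamma:\mathbb R/\ell\mathbb Z\to\Omega$ with

$$\int_0^\ell\lambda(t)\,dt>c\ell,\qquad\text{where }\ \lambda(t)=\min_{v\in F(\Gamma(t))}\langle v,\dot\Gamma(t)\rangle.$$

The function $\lambda$ is bounded and lower semicontinuous, so it is an increasing limit of continuous functions. Thus there is a smooth periodic $\lambda_0\le\lambda$ with mean value $c'>c$. Let $\chi_0$ be a periodic primitive of $c'-\lambda_0$.

Since $M$ is orientable, the normal bundle of $\Gamma$ is trivial. So a neighbourhood of $\Gamma$ in $\Omega$ has coordinates $(t,z)\in(\mathbb R/\ell\mathbb Z)\times\mathbb R^{n-1}$, with $|z|$ small and $\Gamma(t)=(t,0)$. On $\Gamma$ we have $\|\partial_t\|=1$ and $\langle v,\partial_t\rangle+\chi_0'(t)\ge c'$ for all values $v$ of $F$. By compactness and closedness of the graph, there is $\varrho>0$ such that

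$$\langle v,\partial_t\rangle+\chi_0'(t)\ge c\,\|\partial_t\|\qquad\text{for all }x\in T':=\{|z|\le2\varrho\},\ v\in F(x). \tag{13}$$

Put $T=\{|z|\le\varrho\}$ and $V=\{|z|<\varrho/2\}$. For a number $N>0$ fixed below, choose $\chi\in C_c^\infty(M)$ such that

$$\chi=\chi_0(t)+N|z|^2\quad\text{near }T',$$

and $-\operatorname{grad}\chi(p)\in F(p)$ at some point $p\notin T'$. Since $\tilde A-\tilde B=F+\operatorname{grad}\chi$, assertion (i) holds, and (13) gives (ii).

*Choice of the constants.* Let $K$ be a closed ball containing $T'$ and $o$. Let $L\ge1$ bound the diameter of $K$ and all sums $\|a\|+\|b\|$ with $a\in A(x)$, $b\in B(x')$ and $x,x'\in K$. From now on, the notation of Sect. 3 refers to an IPPM sequence for $(\tilde A,\tilde B)$ with $|\gamma_k|\le\Lambda/2$, while $W$ still refers to $(A,B)$.

Suppose that $\Lambda\ge1$ and $x^{k-1},x^k,x^{k+1}\in K$. Then $\|w^k+d^k\|\le3L\Lambda$. By the definition of $\tilde A,\tilde B$ and Lemma 1,

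$$\|\operatorname{grad}\chi(x^{k+1})\|\le r_k+L+\Lambda(1+C_KL)s_k.$$

Together with (7), this gives

$$\|\operatorname{grad}\chi(x^{k+1})\|\le L+C_1R_k,\qquad R_k:=\Big(\frac1{\mu_k}+\Lambda\Big)s_k+\Lambda s_{k-1}, \tag{14}$$

where $C_1=1+4C_KL$ does not depend on $N$ or $\Lambda$.

The derivative of $\chi$ in the radial $z$-direction is $2N|z|$. Hence we can fix $N$ so large that

$$\|\operatorname{grad}\chi\|\ge L+16C_1L\quad\text{on }T'\setminus V \tag{15}$$

and

$$E^*:=\max\chi_0+\frac{N\varrho^2}4+1<\min\chi_0+N\varrho^2. \tag{16}$$

Now fix $\chi$ and put $H=L+\max\|\operatorname{grad}\chi\|$. Take any $\Lambda\ge1$ such that

$$\operatorname{Hess}\chi\ge-\frac\Lambda4\,\mathrm{Id},\qquad\frac{4H}\Lambda<\operatorname{dist}(T,M\setminus T'),\qquad\frac{6H^2}\Lambda\le1.$$

Then $\Lambda\theta_o+\chi$ is convex, and $\tilde A,\tilde B$ have the stated moduli.

*Invariance.* Put $\tilde E_k=\chi(x^k)+\frac{3\Lambda}8s_{k-1}^2$. We prove by induction that

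$$x^{k-1},x^k\in T,\qquad s_{k-1}\le\frac{4H}\Lambda,\qquad\tilde E_k\le E^*.$$

This holds for $k=0$, because $x^{-1}=x^0\in V$. Assume it for some $k$. If $s_k>0$, then (3) and (8) give

$$\frac{3\Lambda}4s_k\le\alpha(s_k)-\alpha(0)\le\beta(0)-\alpha(0)+\frac\Lambda2s_{k-1}\le H+2H.$$

So $s_k\le4H/\Lambda$, and $x^{k+1}\in T'$.

Apply (6) to $(\tilde A,\tilde B)$, using $G_k\ge\frac{3\Lambda}4s_k^2$ and $W(x^k,x^{k+1})\ge-Ls_k$. We obtain

$$\chi(x^{k+1})-\chi(x^k)\le Ls_k-\Big(\frac1{\mu_k}+\frac{3\Lambda}4\Big)s_k^2+\frac\Lambda4(s_k^2+s_{k-1}^2).$$

Consequently,

$$\tilde E_{k+1}-\tilde E_k\le Ls_k-\Big(\frac1{\mu_k}+\frac\Lambda8\Big)s_k^2-\frac\Lambda8s_{k-1}^2\le s_k\Big(L-\frac{R_k}{16}\Big).$$

If $x^{k+1}\notin V$, then (14) and (15) give $R_k\ge16L$, so $\tilde E_{k+1}\le\tilde E_k\le E^*$. If $x^{k+1}\in V$, then

$$\tilde E_{k+1}\le\max\chi_0+\frac{N\varrho^2}4+\frac{6H^2}\Lambda\le E^*.$$

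In both cases $\chi(x^{k+1})\le E^*$, and (16) forces $x^{k+1}\in T$. This completes the induction and proves (iii). □

**Corollary 2** *Fix parameters satisfying (P). The following assertions are equivalent.*

*(a) The pair $(A,B)$ is conservative.*

*(b) For every convex perturbation of $(A,B)$, all cluster points of every bounded IPPM sequence are critical for the perturbed pair.*

*(c) For every convex perturbation of $(A,B)$, every bounded IPPM sequence has at least one cluster point that is critical for the perturbed pair.*

*Proof* Convex perturbations preserve (a) and (P), so Theorem 1 shows that (a) implies (b). Clearly (b) implies (c). If (a) fails, Theorem 5 with $\Omega=M$ and $\Lambda\ge2\bar\gamma$ shows that (c) fails. □

**Corollary 3** *Fix parameters with $\mu_k\to0$, $\sum\mu_k=\infty$ and $\{\gamma_k\}$ bounded, and let $\Omega$ be non-empty, open and convex. Then $\kappa(\Omega)$ is the least $c\in[0,\infty]$ with the following property: for every convex perturbation of $(A,B)$, every IPPM sequence contained in a compact subset of $\Omega$ has a cluster point at which the perturbed residual is at most $c$.*

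*Proof* By Theorem 4, $\kappa(\Omega)$ has the property. If $c<\kappa(\Omega)$, apply Theorem 5 with a number in $(c,\kappa(\Omega))$ and $\Lambda\ge2\sup_k|\gamma_k|$. □

## 6 Examples

**Example 2 (Gauss–Seidel splitting)** Let $Q$ be a symmetric matrix with strictly lower triangular part $Q_-\ne0$. Let $g(x)=\sum_ig_i(x_i)$ and $h$ be finite convex functions on $\mathbb R^n$. For $\lambda\ge\|Q\|+\|Q_-\|$, put

$$A(x)=(\lambda I+Q_-)x+\partial g(x),\qquad B(x)=(\lambda I+Q_--Q)x+\partial h(x).$$

Step 3 is then solved one coordinate at a time. Neither field is a subdifferential, because $Q_-$ is not symmetric. Nevertheless, the pair is conservative, with potential $\frac12x\cdot Qx+g(x)-h(x)$ up to a constant. If $g$ and $h$ are semialgebraic and (P) holds, Theorem 3 shows that every bounded IPPM sequence converges to a solution.

**Example 3 (Failure in every dimension $n\ge2$)** On any Hadamard manifold of dimension at least two, take a compactly supported smooth field $X$ whose dual one-form is not closed. For $\lambda\ge\max\|\nabla X\|$, the fields $A=X+\lambda\operatorname{grad}\theta_o$ and $B=\lambda\operatorname{grad}\theta_o$ are maximal monotone, and the pair is not conservative. Theorem 5 then gives smooth strongly monotone fields with a critical point for which IPPM has bounded sequences without critical cluster points.

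**Example 4 (Sharpness of the parameter conditions)** Let $M=\mathbb R$, $A(x)=\rho x$ with $\rho>0$, $B=0$ and $x^0\ne0$. If $\gamma_k=0$ and $\sum\mu_k<\infty$, then $x^k=x^0\prod_{j<k}(1+\rho\mu_j)^{-1}$ has a non-zero limit. So non-summability cannot be dropped from (P).

Now take $\mu_k=\bar\mu$ and $\gamma_k=1/\bar\mu+\rho/2$. The iteration is a linear recurrence with characteristic roots $-1$ and $(1+\bar\mu\rho/2)/(1+\bar\mu\rho)\in(0,1)$. Since $x^{-1}=x^0\neq0$, the coefficient of $(-1)^k$ is not zero. The sequence is bounded and has two non-zero cluster points, so the strict bound on $\bar\gamma$ cannot be relaxed.

## 7 Conclusions

For everywhere defined maximal monotone fields and parameters satisfying (P), zero circulation of $A-B$ makes every cluster point of IPPM critical. Tameness at one cluster point then gives convergence with finite length, even when the fields are multivalued and are not subdifferentials. Zero circulation is also necessary if criticality of cluster points is to persist under all convex perturbations. When it fails, the method carries no such guarantee. For bounded sequences with vanishing non-summable proximal parameters and bounded inertia, the maximal circulation per unit length is exactly the residual that can be guaranteed at some cluster point across these perturbations.

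## References

1. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Inform. Rech. Opér. **4**, 154–159 (1970)
2. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
3. Ferreira, O.P., Oliveira, P.R.: Proximal point algorithm on Riemannian manifolds. Optimization **51**, 257–270 (2002)
4. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. **79**, 663–683 (2009)
5. Moudafi, A.: On critical points of the difference of two maximal monotone operators. Afr. Mat. **26**, 457–463 (2015)
6. Alimohammady, M., Ramazannejad, M.: Inertial proximal algorithm for difference of two maximal monotone operators. Indian J. Pure Appl. Math. **47**, 1–8 (2016)
7. Evens, B., Pas, P., Latafat, P., Patrinos, P.: Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity. arXiv:2305.03605 (2023)
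8. Le, B.K., Dao, M.N., Théra, M.: Solving non-monotone inclusions using monotonicity of pairs of operators. arXiv:2501.13637 (2025)
9. Souza, J.C.O., Oliveira, P.R.: A proximal point algorithm for DC functions on Hadamard manifolds. J. Glob. Optim. **63**, 797–810 (2015)
10. Bergmann, R., Ferreira, O.P., Santos, E.M., Souza, J.C.O.: The difference of convex algorithm on Hadamard manifolds. arXiv:2112.05250 (2021)
11. Ferreira, O.P., Gonçalves, D.S., Louzeiro, M.S., Németh, S.Z., Zhu, J.: A subdifferential characterization via Busemann functions and applications to DC optimization on Hadamard manifolds. arXiv:2602.20931 (2026)
12. Amaral, V.S., Bortoloti, M.A.A., Lopes, J.O., Silva, G.N.: An adaptive proximal point method for nonsmooth and nonconvex optimization on Hadamard manifolds. arXiv:2511.14724 (2025)
13. Banert, S., Boţ, R.I.: A general double-proximal gradient algorithm for d.c. programming. Math. Program. **178**, 301–326 (2019)
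14. Liu, T., Pong, T.K., Takeda, A.: A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. Comput. Optim. Appl. **73**, 69–100 (2019)
15. de Oliveira, W., Tcheou, M.P.: An inertial algorithm for DC programming. Set-Valued Var. Anal. **27**, 895–919 (2019)
16. You, Y., Niu, Y.-S.: A refined inertial DC algorithm for DC programming. arXiv:2104.14750 (2021)
17. Andrade, J.S., Lopes, J.O., Souza, J.C.O.: An inertial proximal point method for difference of maximal monotone vector fields in Hadamard manifolds. J. Glob. Optim. **85**, 941–968 (2023)
18. Ortega, J.M., Plemmons, R.J.: Extensions of the Ostrowski–Reich theorem for SOR iterations. Linear Algebra Appl. **28**, 177–191 (1979)
19. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. **188**, 19–51 (2021)
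20. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783 (1998)
21. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
22. Solodov, M.V., Zavriev, S.K.: Error stability properties of generalized gradient-type algorithms. J. Optim. Theory Appl. **98**, 663–680 (1998)
23. Soleymani, A., Farina, G., Jaillet, P.: Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466 (2026)
24. Sakai, T.: Riemannian Geometry. American Mathematical Society, Providence (1996)
25. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
26. Speissegger, P.: The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math. **508**, 189–211 (1999)
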